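\documentclass[12pt, reqno]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=black, linkcolor=black, urlcolor=black]{hyperref}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Optimal designs for Chebyshev systems]{Optimal designs for regression with arbitrary Chebyshev systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal design, Chebyshev system, Norming set, Total positivity, Semidefinite programming}

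\begin{document}

\begin{abstract}
We study regression models whose $m$ regression functions form a weak Chebyshev system, with an arbitrary variance function and an arbitrary design space on the real line. Every such model is shown to have a grid of $O(m/\sqrt{\eps})$ points on which every design can be dominated, in the L\"owner order, up to a factor $1-\eps$. This one grid serves all the usual optimality criteria and all parameter subsystems, and its size is best possible in both $m$ and $\eps$. Equivalently, the Ehlich--Zeller theorem on the size of polynomials between grid points holds for every Chebyshev system, with an absolute constant. No smoothness or algebraic structure is needed. We then consider models in which the entries of the information matrix, together with the constants, lie in an $n$-dimensional space of functions with at most $n$ sign changes. For these, an exactly optimal approximate design on $N$ candidate points can be found after inspecting only $O(n^3\log N)$ of them. If $n+1$ sign changes are allowed, $N-1$ points may have to be inspected. These results answer a question of Papp about Chebyshev systems.
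\end{abstract}

\maketitle

\section{Introduction}

Our subject is the design of experiments for the linear model
\begin{equation}\label{eq:model}
y(t)=\sum_{i=1}^m\theta_if_i(t)+Z(t),\qquad t\in\I,
\end{equation}
where $\I\subseteq\real$, and the errors $Z(t)$ are uncorrelated, with mean zero and variance $1/\omega(t)$. Put $g(t)=\sqrt{\omega(t)}\,(f_1(t),\dots,f_m(t))^\T$. We assume that $g$ is bounded and that its values span $\real^m$. Nothing else is required of $\I$ or $\omega$. A \emph{design} is a finitely supported probability measure $\xi$ on $\I$, and its information matrix is
\[ M(\xi)=\int g(t)g(t)^\T\,d\xi(t). \]

Papp \cite{Papp-12} showed that if $\omega$ and the $f_i$ are rational functions and $\I$ is a finite union of intervals, then optimal designs can be computed by semidefinite programming. He asked for an extension to larger classes of functions, naming Chebyshev systems as the natural candidates. He also singled out the problem of identifying the models for which the linear combinations of the products $\omega f_if_j$ are easy to maximize.

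Our main result, Theorem \ref{thm:main}, applies whenever $f_1,\dots,f_m$ is a weak Chebyshev system. It provides a set $S\subseteq\I$ of $O(m/\sqrt\eps)$ points such that for every design $\xi$ some design $\xi'$ on $S$ satisfies $M(\xi')\succcurlyeq(1-\eps)M(\xi)$. Hence a semidefinite program with a number of weights linear in $m$ gives a design of efficiency $1-\eps$, and the same $S$ can be used for every criterion. The implied constant is absolute. It does not depend on degrees, exponents, knots, poles, the variance function, or the number of components of $\I$. The order $m/\sqrt\eps$ is already necessary for Fourier regression. In this sense no Chebyshev model is harder to discretize than the most classical one.

Our second result, Theorem \ref{thm:adaptive}, concerns the products. Suppose that they and the constants lie in an $n$-dimensional space whose members change sign at most $n$ times; a Chebyshev system allows $n-1$. Then the members of this space can be maximized, and optimal designs can be found, from a number of function values that is polynomial in $n$ and logarithmic in the resolution. The conclusion fails if one more sign change is allowed.

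Chebyshev systems have a long history in optimal design \cite{KS-66}. In the complete class theory of Dette and Melas \cite{DM-11} and Yang and Stufken \cite{YS-12} they are used to bound the number of support points; see \cite{HYS-15} for the computation of the resulting designs. The Chebyshev condition there is imposed on entries of the information matrix, so it involves $\omega$, and the support points change with the criterion. On the algorithmic side, the semidefinite approach has been extended to smooth models through polynomial interpolation \cite{Papp-17}, and to multivariate polynomial models through a hierarchy of relaxations \cite{DGHHL-19}. For polynomials with few terms, Averkov and Scheiderer \cite{AS-23} gave semidefinite descriptions with small blocks, whose number is linear in the degree. These methods rely on smoothness or algebraic structure. Adaptive grids have been combined with semidefinite programming in \cite{DWD-18}.

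In approximation theory, a set on which the uniform norm of every function in a given space is nearly attained is called a \emph{norming set}. Its usefulness in design was pointed out by Bos, Piazzon and Vianello \cite{BPV-20}. Ehlich and Zeller \cite{EZ-64} proved that $O(m/\sqrt\eps)$ points suffice, up to a factor $1+\eps$, for polynomials of degree less than $m$ on an interval. For polynomials on an arbitrary compact subset of the line, Fekete points give $O(m\log m)$ points for fixed $\eps$ \cite{BBCL-12}. For exponential sums, Kro\'o \cite{Kroo-22} obtained the Ehlich--Zeller order with an extra logarithmic factor that depends on the exponents. A general $m$-dimensional space may need exponentially many points \cite{KKT-23}. Theorem \ref{thm:main} removes both logarithmic factors, and shows that the Chebyshev property alone accounts for the Ehlich--Zeller bound. We are not aware of an earlier bound linear in $m$ for general Chebyshev systems, even for fixed $\eps$.

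The usual route to a norming set is a Bernstein or Markov inequality, and none is available here to start from. We prove instead that a Chebyshev curve on the unit sphere of \emph{any} $m$-dimensional normed space has length $O(m)$ and splits into $O(m/\sqrt\eps)$ nearly straight arcs. The proof lifts the curve, piece by piece, to the probability simplex, where its length and curvature can be bounded by counting the sign changes of random linear functionals.

Section \ref{sec:prelim} contains the definitions, and Section \ref{sec:main} the main theorem. Examples follow in Section \ref{sec:examples}. Section \ref{sec:adaptive} treats adaptive grids, and Section \ref{sec:nonlinear} nonlinear models. The geometric theorem is proved in the Appendix.

\subsection*{Notation}
We write $A\succcurlyeq B$ if $A-B$ is positive semidefinite. For a finite real sequence $x$, the number of sign changes after deleting the zeros is $V^-(x)$. The largest number of sign changes obtainable by giving each zero a sign is $V^+(x)$. The same symbols are used for functions on a finite subset of $\real$. The $\ell_1$ norm is $\|\cdot\|_1$.

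\section{Chebyshev systems and their Elfving sets}\label{sec:prelim}

\begin{definition}
The functions $f_1,\dots,f_m$ form a \emph{weak Chebyshev system} on $\I$ if they are linearly independent and, possibly after changing the sign of $f_1$, we have $\det(f_i(t_j))\ge0$ for all $t_1<\dots<t_m$ in $\I$. If these determinants are all positive, they form a \emph{Chebyshev system}.
\end{definition}

The determinant inequalities survive multiplication by $\sqrt\omega$, which is why the weight function will play no role.

For $S\subseteq\I$ let $\E(S)$ be the closed convex hull of $\{\pm g(t):t\in S\}$, the \emph{Elfving set} of $S$ \cite[Chapter 2]{Puk-93}. If it has nonempty interior, it is the unit ball of a norm, which we call the \emph{Elfving norm} of $S$. The following standard observation turns the comparison of designs into a geometric problem.

\begin{lemma}\label{lem:elfving}
For a finite set $S\subseteq\I$ and $c>0$ the following are equivalent.
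\begin{enumerate}
\item $c\,\E(\I)\subseteq\E(S)$.
\item $\max_{t\in S}|a^\T g(t)|\ge c\sup_{t\in\I}|a^\T g(t)|$ for every $a\in\real^m$.
\item For every design $\xi$ there is a design $\xi'$ on $S$ with $M(\xi')\succcurlyeq c^2M(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (2) is (1) written in terms of support functions. Applying (3) to one-point designs gives (2). If (1) holds, then each $cg(t)$ is a convex combination $\sum_k\pm\lambda_kg(s_k)$ with $s_k\in S$. Jensen's inequality gives $c^2g(t)g(t)^\T\preccurlyeq\sum_k\lambda_kg(s_k)g(s_k)^\T$, and integration with respect to $\xi$ gives (3).
\end{proof}

\section{Optimal designs and universal grids}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that the functions $f_1,\dots,f_m$ in model \eqref{eq:model} form a weak Chebyshev system, and let $0<\eps\le1$. Then there is a set $S\subseteq\I$ with
\[ |S|\le \frac{640\,m}{\sqrt\eps} \]
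that has the following two properties.
\begin{enumerate}
\item For every design $\xi$ on $\I$ there is a design $\xi'$ on $S$ with $M(\xi')\succcurlyeq(1-\eps)M(\xi)$.
\item Every linear combination $p$ of the $f_i$ satisfies
\[ \max_{t\in S}\sqrt{\omega(t)}\,|p(t)|\ \ge\ \Big(1-\frac\eps2\Big)\sup_{t\in\I}\sqrt{\omega(t)}\,|p(t)|. \]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:criteria}
Let $S$ be as in Theorem \ref{thm:main}. If a criterion $\Phi\ge0$ is positively homogeneous and nondecreasing in the L\"owner order, then
\[ \sup_{\xi\text{ on }S}\Phi(M(\xi))\ \ge\ (1-\eps)\sup_{\xi\text{ on }\I}\Phi(M(\xi)). \]
\end{corollary}

This covers the homogeneous forms of the D-, E-, A- and $\Phi_p$-criteria, for the whole parameter vector or any subsystem $K^\T\theta$, including problems whose optimal information matrix is singular \cite{Puk-93}. If $\Phi$ is semidefinite representable, the problem on the left is a semidefinite program with one weight for each point of $S$; see \cite[Chapter 7]{BV-04} and \cite{Papp-12}.

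The same grid serves for exact D-optimal designs with any number of runs. Indeed, $\det\sum_kv_kv_k^\T$ is a convex and even function of each $v_k$. Starting from $v_k=(1-\eps/2)g(t_k)\in\E(S)$, we can therefore move the $v_k$ one at a time to vertices of $\E(S)$ without decreasing the determinant.

Theorem \ref{thm:main} rests on the following geometric statement.

\begin{theorem}\label{thm:flat}
Let $\|\cdot\|$ be any norm on $\real^m$. Let $g_1,\dots,g_N$ be unit vectors that span $\real^m$ and satisfy $\det(g_{t_1},\dots,g_{t_m})\ge0$ whenever $t_1<\dots<t_m$. Then
\begin{equation}\label{eq:length}
\sum_{t=1}^{N-1}\|g_{t+1}-g_t\|\le650\,m.
\end{equation}
Moreover, for $0<\eps\le1$ the set $\{1,\dots,N\}$ can be partitioned into at most $160\,m/\sqrt\eps$ intervals that are \emph{$\eps$-flat}: whenever $a\le t\le b$ belong to one interval, $g_t$ is within distance $\eps$ of the segment $[g_a,g_b]$.
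\end{theorem}

The proof of Theorem \ref{thm:flat} is in the Appendix. Here we deduce the main result from it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The compact set $(1-\eps/4)\E(\I)$ lies in the interior of $\conv\{\pm g(t):t\in\I\}$, so it is contained in $\E(F)$ for some finite $F\subseteq\I$. Use the Elfving norm of $F$, and remove from $F$ the points with $\|g(t)\|<1$. This does not change $\E(F)$.

Theorem \ref{thm:flat} partitions $F$ into at most $320m/\sqrt\eps$ intervals that are $(\eps/4)$-flat. Let $S$ consist of their endpoints. Then $\E(F)\subseteq\E(S)+(\eps/4)\E(F)$, and a comparison of support functions gives $(1-\eps/4)\E(F)\subseteq\E(S)$. Hence $(1-\eps/2)\E(\I)\subseteq\E(S)$, and Lemma \ref{lem:elfving} applies.
\end{proof}

On a finite design space the grid is easy to construct. Delete the points with $\|g(t)\|<1$, scan the rest from left to right, and extend the current interval for as long as it stays $(\eps/4)$-flat. Each distance involved is the value of a linear program, so polynomially many linear programs suffice. Since subintervals of flat intervals are flat, the scan produces a flat partition with the fewest possible intervals. The size of its output is therefore unaffected by any slack in our constants.

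The bound \eqref{eq:length} is a Bernstein inequality for all Chebyshev systems with an intercept.

\begin{corollary}
Let $f_1,\dots,f_m$ be a bounded weak Chebyshev system on $\I$ whose span contains the constants. There is a nondecreasing function $\vartheta\colon\I\to[0,650m]$ such that
\[ |p(s)-p(t)|\le|\vartheta(s)-\vartheta(t)|\,\sup_{\I}|p| \]
for every $p$ in the span and all $s,t\in\I$.
\end{corollary}

\begin{proof}
Take $\omega=1$. Some linear functional equals $1$ at every $g(t)$, so every $g(t)$ is a unit vector in the Elfving norm of $\I$. Let $\vartheta(t)$ be the total variation of $g$ on $\I\cap(-\infty,t]$ in this norm, and apply \eqref{eq:length} to the finite spanning subsets of $\I$.
\end{proof}

\section{Examples}\label{sec:examples}

We first show that Theorem \ref{thm:main} cannot be improved except in the constant. Then we list some linear models to which it applies.

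\begin{example}[Fourier regression]\label{ex:fourier}
Let $m=2k+1\ge3$, $\omega=1$ and $\I=[0,2\pi)$. The trigonometric polynomials of degree at most $k$ form a Chebyshev system. Suppose that $S$ has property (1) of Theorem \ref{thm:main} for some $\eps<1/2$. By Lemma \ref{lem:elfving}, every translate of
\[ p(u)=\frac1m\sum_{j=-k}^k\cos ju=\frac{\sin(mu/2)}{m\sin(u/2)} \]
has absolute value at least $1-\eps$ somewhere on $S$. For $2\pi/m\le|u|\le\pi$ we have $|p(u)|\le1/2$. For $|u|\le2\pi/m$ we have $p(u)\ge0$, and the inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives
\[ 1-p(u)\ge\frac{(m^2-1)u^2}{6\pi^2}\ge\frac{m^2u^2}{9\pi^2}. \]
So every point of the circle is within $3\pi\sqrt\eps/m$ of $S$, and $|S|\ge m/(3\sqrt\eps)$.
\end{example}

\begin{example}[Incomplete and fractional polynomials]
For distinct real exponents, the powers $t^{a_1},\dots,t^{a_m}$ form a Chebyshev system on $(0,\infty)$. Theorem \ref{thm:main} gives a grid whose size depends only on the number of terms. If the exponents are nonnegative integers and $\I$ has points of both signs, we treat the two half-lines separately and add the origin if it belongs to $\I$. (A half-line with fewer than $m$ points of positive weight contributes those points.) Thus every incomplete polynomial model, with any variance function and any design space, has a grid of at most $1280m/\sqrt\eps+1$ points.
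\end{example}

\begin{example}[Splines]
Linearly independent B-splines of a common degree, in their natural order, form a weak Chebyshev system \cite{Karlin-68}. The resulting bound is uniform in the degree and in the positions of the knots.
\end{example}

\begin{example}[Radiation from point sources]
The functions $f_i(t)=(t-x_i)^{-2}$ were used in \cite{Papp-12} to model radiation. Suppose that the sources $x_i$ lie outside a compact interval containing $\I$. A M\"obius change of variable puts them all on one side of $\I$, and alters $(t-x_i)^{-2}$ only by positive factors depending on $t$ alone or $i$ alone. The kernel $(x+y)^{-2}$ is strictly totally positive for $x,y>0$ \cite{Karlin-68}, so Theorem \ref{thm:main} applies. The bound does not deteriorate as the sources approach the detector or each other.
\end{example}

\section{Adaptive grids}\label{sec:adaptive}

We now fix one criterion and ask for high accuracy. Let $\I$ consist of $N$ points, where $N$ may be far too large for all of them to be examined. Let $U$ be an $n$-dimensional space of functions on $\I$ that contains the constants and all products $\omega f_if_j$, and suppose that $N\ge n+2$. To \emph{inspect} a point is to evaluate $g$ and a fixed basis of $U$ there. We assume that
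\begin{equation}\label{eq:signs}
V^+(p)\le n\qquad\text{for every nonzero }p\in U.
\end{equation}
If $U$ is spanned by a Chebyshev system, this holds even with $n-1$ in place of $n$; see \eqref{eq:vplus} below.

The criterion $\Phi$ may be any concave, upper semicontinuous function from the positive semidefinite matrices to $\real\cup\{-\infty\}$ that is finite on positive definite matrices. Suppose that $S\subseteq\I$ supports a nonsingular design, and let $M_S$ be an optimal information matrix on $S$. By the optimality conditions of convex programming \cite[Theorem 27.4]{Rock-70}, $\Phi$ has a supergradient $W$ at $M_S$ for which
\[ p_S(t)=\tr(WM_S)-g(t)^\T Wg(t) \]
is nonnegative on $S$. This is the general equivalence theorem. We have $p_S\in U$, and every design $\xi$ on $\I$ satisfies
\begin{equation}\label{eq:super}
\Phi(M(\xi))\le\Phi(M_S)-\int p_S\,d\xi.
\end{equation}
By \emph{solving the problem on $S$} we mean finding an optimal design on $S$ together with such a $p_S$. A \emph{gap} is the set of points of $\I$ strictly between two neighboring points of $S$, its \emph{ends}.

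The algorithm starts from any set $S$ of $n+1$ points that includes the first and last points of $\I$. It performs $n\lceil\log_2N\rceil$ rounds of the following steps, and then solves the problem on the final $S$.
\begin{enumerate}
\item Solve the problem on $S$.
\item Write $p_S$ as a sum of at most $n$ functions $q_j$, each generating an extreme ray of the polyhedral cone $\{q\in U:q\ge0\text{ on }S\}$.
\item Mark every gap that has a zero of some $q_j$ as one of its ends. Add a median point of each nonempty marked gap to $S$.
\end{enumerate}
Step (2) is Carath\'eodory's construction, and takes polynomially many arithmetic operations in $n$ and $|S|$.

\begin{theorem}\label{thm:adaptive}
Under condition \eqref{eq:signs} the algorithm returns a design that is $\Phi$-optimal on all of $\I$, and it inspects at most $n+1+2n^3\lceil\log_2N\rceil$ points. A maximizer of any given function in $U$ can be found by inspecting at most $n+1+2n^2\lceil\log_2N\rceil$ points.
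\end{theorem}

\begin{proof}
By \eqref{eq:signs}, a nonzero member of $U$ has at most $n$ zeros. Hence the cone in step (2) is pointed. Also, no function $(a^\T g)^2$ with $a\ne0$ vanishes on $S$, so $S$ supports a nonsingular design. At most $2n^2$ gaps are marked in a round, which gives the number of inspections.

We claim that $p_S\ge0$ on every unmarked gap. As it generates an extreme ray, $q_j$ has at least $n-1$ zeros in $S$. It is positive at both ends of an unmarked gap. If $q_j(t)\le0$ at a point $t$ of that gap, then $t$, the two ends and these zeros give $V^+(q_j)\ge n+1$. This contradicts \eqref{eq:signs}, and the claim follows.

By Carath\'eodory's theorem some optimal design $\xi^*$ on $\I$ has at most $n$ support points. If the current design is not optimal on $\I$, then \eqref{eq:super} shows that $p_S$ is negative at one of them. That point lies in a marked gap, which is halved in this round. After this has happened to a point at most $\lceil\log_2N\rceil$ times, the point belongs to $S$. So either some round finds an optimal design, or the final $S$ contains the support of $\xi^*$. Since $S$ only grows, the final design is optimal in both cases.

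To maximize $h\in U$, use $p_S=\max_Sh-h$ and follow a single maximizer. Then $\lceil\log_2N\rceil$ rounds suffice.
\end{proof}

The way the rounds are counted is borrowed from Clarkson \cite{Cla-95}. For $n=2$, condition \eqref{eq:signs} amounts to strict unimodality up to sign, and logarithmic search goes back to Kiefer \cite{Kie-53}.

To treat $\I=[0,1]$, suppose that $g$ has Lipschitz constant $L$ in the Elfving norm. Any set $F$ of at least $L/\eps+1$ equally spaced points, including $0$ and $1$, satisfies $(1-\eps/2)\E(\I)\subseteq\E(F)$. For concave criteria as in Corollary \ref{cor:criteria}, running the algorithm on $F$ gives efficiency $1-\eps$ after $O(n^3\log(n+L/\eps))$ inspections.

The next two examples show that the hypothesis of Theorem \ref{thm:adaptive} cannot be relaxed in either of the obvious ways.

\begin{example}[One more sign change]\label{ex:spike}
Let $n\ge2$ and $\I=\{1,\dots,N\}$. Let $\omega(t)=t^{n-1}$, except that $\omega(t^*)=2N^{n-1}$ at one unknown point $t^*$. Every nonzero $p$ in the span of $1,t,\dots,t^{n-2},\omega$ agrees away from $t^*$ with a nonzero polynomial of degree less than $n$, so $V^+(p)\le n+1$. For $m=1$ and $f_1=1$ the optimal design is concentrated at $t^*$. A deterministic algorithm needs $N-1$ inspections to find it in the worst case.
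\end{example}

\begin{example}[No condition on the products]\label{ex:bump}
Let $N\ge15$ be a multiple of $3$, let $\I=\{2\pi j/N:0\le j<N\}$, and put $\delta=N^{-2}$. Take $\omega=1$ and
\[ g(t)=\big(1,\ \sqrt2\,r(t)\cos t,\ \sqrt2\,r(t)\sin t\big)^\T, \]
where $r=1$ except possibly at one point $t^*$, at which $r=1+\delta$. These are Chebyshev systems: since $1+\delta<\cos(\pi/N)/\cos(3\pi/N)$, the points $(r\cos t,r\sin t)$ are the vertices of a convex polygon.

Suppose that a deterministic algorithm inspects at most $N-12$ points when $r\equiv1$, and returns $\xi$. Choose an uninspected $t^*$ with $\xi(t^*)\le1/12$. On the perturbed model the algorithm again returns $\xi$, and $(\det M(\xi))^{1/3}\le\frac13\tr M(\xi)\le1+\delta/6$. Three equally spaced, equally weighted points including $t^*$ give the value $(1+2\delta/3)^{2/3}\ge1+\delta/3$. Thus $\xi$ has D-efficiency at most $1-1/(7N^2)$. Under the hypothesis of Theorem \ref{thm:main} alone, the rate $\eps^{-1/2}$ is therefore unavoidable even for an adaptive method and a single criterion.
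\end{example}

Theorem \ref{thm:adaptive} applies to all the rational models of \cite{Papp-12}, with $U$ a space of polynomials divided by a common denominator. The method of that paper computes a polynomial that vanishes on the support of the optimal designs, and gives no information when this polynomial is zero. It was conjectured there that this can always be avoided by changing the basis and the representation of the criterion. The following model shows that it cannot, whereas Theorem \ref{thm:adaptive} needs no such precaution.

\begin{example}
Let $f_1=1$, $f_2=t$, $\omega=1/(1+t^2)$ and $\I=[-2,2]$. Then $\tr M(\xi)=1$ for every $\xi$. For each $t\in[1/2,2]$, equal weights at $t$ and $-1/t$ give half the identity matrix, so this design is D-optimal, in every basis. Only the zero polynomial vanishes at all of these points.
\end{example}

\section{Locally optimal designs for nonlinear models}\label{sec:nonlinear}

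A locally optimal design for a nonlinear model is an optimal design for model \eqref{eq:model}, with the $f_i$ equal to the partial derivatives of the mean at a guessed parameter value.

For the compartmental model $\sum_{i=1}^k\alpha_ie^{-\lambda_it}$, with $\alpha_i\ne0$ and distinct rates, these derivatives span the Chebyshev system $\{e^{-\lambda_it},te^{-\lambda_it}\}$. Theorem \ref{thm:main} gives $O(k/\sqrt\eps)$ sampling times that serve all criteria, however close together or far apart the rates are. If the variance is constant, the products and the constants lie in a Chebyshev system of exponential polynomials of dimension $O(k^2)$, so Theorem \ref{thm:adaptive} applies as well.

In a generalized linear model, the link function and the response distribution enter the information matrix only through $\omega$. Theorem \ref{thm:main} therefore holds for every link, provided that $g$ is bounded and the terms of the linear predictor form a weak Chebyshev system.

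\section{Discussion}

The Chebyshev property of the regression functions is enough to reduce every design problem for the model to one grid of the optimal size $O(m/\sqrt\eps)$. A bound on the sign changes of their products improves the dependence on the accuracy to a logarithm. Examples \ref{ex:fourier}, \ref{ex:spike} and \ref{ex:bump} mark the limits of these two statements.

Several questions remain. We have made no attempt to optimize the constant in Theorem \ref{thm:main}, and its best value is unknown. Our construction of the grid examines every candidate point. For an arbitrary weight function this is essentially unavoidable, by Example \ref{ex:spike}, but for homoscedastic models with an intercept a much faster construction may exist. Theorem \ref{thm:adaptive} assumes exact function values and exact solutions of the finite problems, and its behavior under rounding errors has not been studied. Finally, both proofs use the ordering of the real line throughout, and say nothing about models with several factors.

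\appendix

\section{Three lemmas on sign changes}

Call a sequence $g_1,\dots,g_N$ in $\real^m$, with $N\ge m$, \emph{positive} if $\det(g_{t_1},\dots,g_{t_m})>0$ whenever $t_1<\dots<t_m$. For a linear functional $p$ we write $p_t=p(g_t)$, and $V^\pm(p)$ refers to this sequence of values.

Any $m+1$ vectors $h_1,\dots,h_{m+1}$ in $\real^m$ satisfy Cramer's relation
\begin{equation}\label{eq:cramer}
\sum_{k=1}^{m+1}(-1)^k\det(h_1,\dots,h_{k-1},h_{k+1},\dots,h_{m+1})\,h_k=0.
\end{equation}
So a functional that weakly alternates in sign on $m+1$ terms of a positive sequence vanishes on all of them. In other words,
\begin{equation}\label{eq:vplus}
V^+(p)\le m-1\qquad(p\ne0).
\end{equation}
We also use the discrete form of Rolle's theorem: if $\Delta x$ is the sequence of differences $x_{t+1}-x_t$, then
\begin{equation}\label{eq:rolle}
V^-(x)\le V^-(\Delta x)+1.
\end{equation}

The first lemma collects discrete versions of classical facts \cite{KS-66}.

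\begin{lemma}\label{lem:classical}
Let $g_1,\dots,g_N$ be a positive sequence in $\real^m$, with $m\ge2$.
\begin{enumerate}
\item[(a)] There is a vector $z$ such that $z,g_1,\dots,g_N$ is positive.
\item[(b)] There are a functional $T$ and indices $x_1<\dots<x_m$ such that $|T_t|\le1$ for all $t$, and $T_{x_j}=(-1)^j$.
\item[(c)] There is a functional $q$ with all $q_t>0$ such that the vectors $g_{t+1}/q_{t+1}-g_t/q_t$ form a positive sequence in suitable coordinates on $\ker q\cong\real^{m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $z=\sum_{k=1}^m(-\eta)^{k-1}g_k$. Given $t_1<\dots<t_{m-1}$, let $k$ be the smallest index not among them. The lowest term of $\det(z,g_{t_1},\dots,g_{t_{m-1}})$, as a polynomial in $\eta$, is a positive multiple of $\eta^{k-1}$. So any sufficiently small $\eta>0$ will do.

(b) Minimize $\sum_t|c_t|$ subject to $\sum_tc_tg_t=z$. This linear program has an optimal solution supported on at most $m$ indices. By (a) and \eqref{eq:cramer}, that solution has exactly $m$ nonzero coefficients, and they alternate in sign. An optimal dual solution is a functional with $|T_t|\le1$ for all $t$, and $T_t=\sgn c_t$ where $c_t\ne0$. Change its sign if necessary.

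(c) Applying (a) repeatedly, we obtain a positive sequence $z_1,\dots,z_m,g_1,\dots,g_N$. Take the $z_i$ as a basis. The inequalities $\det(z_1,\dots,z_{m-k},g_{t_1},\dots,g_{t_k})>0$ say that the last $k$ coordinates form a Chebyshev system on $\{1,\dots,N\}$. Numbering the coordinates backwards and adjusting signs, we get functionals $u_1,\dots,u_m$ such that
\[ \det\big(u_i(g_{t_j})\big)_{i,j=1}^k>0\qquad\text{for all $k\le m$ and all $t_1<\dots<t_k$.} \]
Let $q=u_1$, and rescale the $g_t$ so that $q_t=1$. Subtracting adjacent columns shows that the matrix with rows $\Delta u_2,\dots,\Delta u_k$ has positive maximal minors on consecutive columns, for each $k\ge2$.

Fekete's lemma \cite[Chapter 2]{Pin-10} states that all maximal minors of a matrix with no more rows than columns are positive, provided that those on consecutive columns are positive and that all maximal minors of the matrix without its last row are positive. Induction on $k$ completes the proof.
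\end{proof}

The next lemma says that second differences, taken relative to a pair of functions that oscillate almost maximally, again have few sign changes. A cyclic positivity statement of the same kind appears in Galashin's work on amplituhedra \cite{Gal-24}. We give a direct proof of the form we need.

\begin{lemma}\label{lem:key}
Let $g_1,\dots,g_N$ be a positive sequence in $\real^m$, with $m\ge3$. Let $\Omega$ and $T$ be functionals such that
\begin{equation}\label{eq:pencil}
V^-(\alpha\Omega+\beta T)\ge m-2\qquad\text{for all }(\alpha,\beta)\ne(0,0).
\end{equation}
\begin{enumerate}
\item[(a)] The numbers $A_t=\Omega_tT_{t+1}-\Omega_{t+1}T_t$ are nonzero and all have the same sign.
\item[(b)] For any functional $p$, put $v_t=(\Omega_t,T_t,p_t)^\T$ and $D_t=\det(v_t,v_{t+1},v_{t+2})$. Then $V^-(D)\le m-3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A_t=0$, then some nontrivial combination $r$ of $\Omega$ and $T$ vanishes at both $t$ and $t+1$. If $A_{t-1}A_t<0$, then $r=\Omega_tT-T_t\Omega$ vanishes at $t$, and its neighboring values $-A_{t-1}$ and $A_t$ have the same sign. In either case $V^+(r)\ge V^-(r)+2\ge m$. Since $r\ne0$ by \eqref{eq:pencil}, this contradicts \eqref{eq:vplus}.

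(b) We use induction on $m$. For $m=3$, the number $D_t$ is a constant multiple of $\det(g_t,g_{t+1},g_{t+2})$, so $V^-(D)=0$.

Let $m\ge4$. Positive rescaling of the $g_t$ changes no signs, so we may assume that $q_t=1$ in Lemma \ref{lem:classical}(c). The differences $g_{t+1}-g_t$ then form a positive sequence in dimension $m-1$. By \eqref{eq:rolle}, the functionals $\Omega$ and $T$ satisfy \eqref{eq:pencil} on this sequence, with $m-1$ in place of $m$. Let $A'_t$ and $D'_t$ be the corresponding determinants, formed from $w_t=v_{t+1}-v_t$.

The form $[a,b]=\det(w_{t+1},a,b)$ on $\real^3$ satisfies the three-term identity
\[ [a,b][c,d]-[a,c][b,d]+[a,d][b,c]=0. \]
Take $a=v_{t+1}$, $b=(0,0,1)^\T$, $c=w_t$ and $d=w_{t+2}$. The six brackets, in the order written, equal $-A_{t+1}$, $-D'_t$, $D_t$, $-A'_{t+1}$, $-D_{t+1}$ and $A'_t$. Hence
\[ \frac{D_{t+1}}{A'_{t+1}}-\frac{D_t}{A'_t}=\frac{A_{t+1}}{A'_tA'_{t+1}}\,D'_t. \]
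By (a), each of the sequences $A$ and $A'$ has a constant strict sign. So \eqref{eq:rolle} and the induction hypothesis give $V^-(D)\le V^-(D')+1\le m-3$.
\end{proof}

In Euclidean space, the length of a spherical curve and the total curvature of a curve can be computed by counting sign changes in random directions; see \cite{Mil-50}. For the $\ell_1$ norm the appropriate random directions have Cauchy coordinates, as in \cite{LSH-13}. We need the following lower bound.

\begin{lemma}\label{lem:cauchy}
Let $a\in\real^m$ have independent standard Cauchy coordinates. If $\|u\|_1=\|v\|_1=1$, then $a^\T u$ and $a^\T v$ have opposite signs with probability at least $\|u-v\|_1/8$. Consequently, every finite sequence of $\ell_1$-unit vectors $u_l$ satisfies
\[ \sum_l\|u_{l+1}-u_l\|_1\le8\,\mathbb{E}\,V^-\big((a^\T u_l)_l\big). \]
\end{lemma}

\begin{proof}
Let $P$ be the probability in question, and let $\delta=\|u-v\|_1\le2$. For nonzero real $x$ and $y$,
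\begin{equation}\label{eq:logint}
\int_0^\infty\log\left|\frac{x+zy}{x-zy}\right|\frac{dz}{z}=\frac{\pi^2}{2}\sgn(xy),
\end{equation}
and the integrand has constant sign. We may therefore put $x=a^\T u$ and $y=a^\T v$, and take expectations under the integral. Since $a^\T w$ is distributed as $\|w\|_1$ times a standard Cauchy variable, we get
\[ \int_0^\infty\log\frac{\|u+zv\|_1}{\|u-zv\|_1}\,\frac{dz}z=\frac{\pi^2}2(1-2P). \]
Subtracting this from the case $x=y=1$ of \eqref{eq:logint} gives
\[ \pi^2P=\int_0^\infty\left(\log\frac{1+z}{\|u+zv\|_1}+\log\frac{\|u-zv\|_1}{|1-z|}\right)\frac{dz}z. \]
Both logarithms are nonnegative. For $z=1-w$ with $0<w<\delta/2$ we have $\|u-zv\|_1\ge\delta-w$, so the range $z<1$ contributes at least
\[ \int_0^{\delta/2}\log\frac{\delta-w}{w}\,dw=\delta\log2. \]
So does the range $z>1$, because the substitution $z\mapsto1/z$ exchanges $u$ and $v$. Finally, $2\log2/\pi^2>1/8$.
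\end{proof}

\section{Proof of Theorem \ref{thm:flat}}

\subsection*{Reductions}
For $m=1$ all the $g_t$ coincide, so let $m\ge2$.

We may assume that the sequence is positive. Indeed, for $0<\eta<1$ all minors of the matrix $(\eta^{(t-s)^2})_{t,s}$ are positive \cite{Karlin-68}. By the Cauchy--Binet formula, the vectors $\sum_s\eta^{(t-s)^2}g_s$ form a positive sequence. After normalization they converge to the $g_t$ as $\eta\to0$. Both conclusions pass to the limit, because there are only finitely many partitions.

We may also assume that the unit ball is $\conv\{\pm g_t\}$. Passing to this ball can only increase distances, and every $g_t$ remains a unit vector. The functional $T$ of Lemma \ref{lem:classical}(b) then satisfies $|T(v)|\le\|v\|$ for all $v$.

\subsection*{Step 1: a second functional}
With the indices $x_j$ of Lemma \ref{lem:classical}(b), define
\[ y_j=g_{x_j}+\tfrac13g_{x_j+1},\qquad e_j=\frac{y_j}{T(y_j)}\qquad(1\le j\le m-1). \]
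Since $(-1)^jT(y_j)\ge2/3$ and $\|y_j\|\le4/3$, the vector $e_j$ is a positive multiple of $(-1)^jy_j$, and
\begin{equation}\label{eq:ej}
T(e_j)=1,\qquad\|e_j\|\le2.
\end{equation}
Put $\Omega(v)=\det(v,y_1,\dots,y_{m-1})$. Let $i(t)$ be the number of $j\le m-1$ with $x_j<t$. The $m$ intervals on which $i(t)$ is constant will be called \emph{cells}. All are nonempty, because $i(x_j)=j-1$.

Expand $\Omega_t$ by multilinearity. It is a positive combination of the determinants $\det(g_t,g_{k_1},\dots,g_{k_{m-1}})$ with $k_j\in\{x_j,x_j+1\}$. Here the $k_j$ are nondecreasing, with $k_j\le t$ for $j\le i(t)$ and $k_j\ge t$ for $j>i(t)$. So each term is zero or has sign $(-1)^{i(t)}$. The term with $k_j=x_j$ for $j\le i(t)$ and $k_j=x_j+1$ for $j>i(t)$ is not zero. Therefore
\[ \sgn\Omega_t=(-1)^{i(t)}. \]
In particular $V^-(\Omega)=m-1$, and the $e_j$ are linearly independent.

If $\beta\ne0$, then $\alpha\Omega+\beta T$ strictly alternates in sign on $y_1,\dots,y_{m-1}$. It then also alternates on $g_{k_1},\dots,g_{k_{m-1}}$ for some choice of $k_j\in\{x_j,x_j+1\}$. So \eqref{eq:pencil} holds, and for every functional $p$ the determinants $D_t$ of Lemma \ref{lem:key} satisfy
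\begin{equation}\label{eq:D}
V^-(D)\le m.
\end{equation}
This is also true for $m=2$, when all $D_t$ vanish.

\subsection*{Step 2: monotonicity in a cell}
Put $Y_t=g_t/\Omega_t$ and $s_t=T(Y_t)$. Let $t$ and $t+1$ lie in the same cell, and write $i=i(t)$. By the same multilinear expansion, all ordered $m\times m$ determinants of the sequence
\[ y_1,\dots,y_i,\ g_t,\ g_{t+1},\ y_{i+1},\dots,y_{m-1} \]
are nonnegative. Cramer's relation \eqref{eq:cramer} for this sequence reads
\[ (-1)^i\big(|\Omega_t|\,g_{t+1}-|\Omega_{t+1}|\,g_t\big)+\sum_{j=1}^{m-1}(-1)^jK_jy_j=0,\qquad K_j\ge0. \]
On dividing by $|\Omega_t\Omega_{t+1}|$ we find that
\begin{equation}\label{eq:cone}
Y_t-Y_{t+1}\text{ is a nonnegative combination of }e_1,\dots,e_{m-1}.
\end{equation}
The combination is not zero, since $g_t$ and $g_{t+1}$ are linearly independent. By \eqref{eq:ej}, $s_t$ is strictly decreasing on each cell.

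Split each cell into the part where $s_t\ge0$ and the part where $s_t<0$. We obtain at most $2m$ nonempty intervals, which we call \emph{blocks}.

\subsection*{Step 3: lifting a block to the simplex}
Fix a block. Let $\sigma=1$ if it is of the first kind, and $\sigma=-1$ otherwise. Relabel its indices as $l=0,\dots,L$ in order of increasing $|s|$, which is the original order or its reverse. Put
\[ d=\|Y_0\|>0,\qquad \rho_l=\sigma(s_l-s_0)=|s_l|-|s_0|. \]
By \eqref{eq:cone} and \eqref{eq:ej},
\[ Y_l=Y_0+\sigma\sum_{j=1}^{m-1}H_{lj}e_j,\qquad H_{lj}\ge0,\qquad\sum_jH_{lj}=\rho_l. \]
Hence
\[ \pi_l=\frac{(d,H_{l1},\dots,H_{l,m-1})^\T}{d+\rho_l} \]
is a probability vector. Its first coordinate $\pi_{l0}$ is strictly decreasing in $l$.

The linear map $\Lambda w=w_0Y_0/d+\sigma\sum_jw_je_j$ satisfies $\|\Lambda w\|\le2\|w\|_1$. Put
\[ P_l=\Lambda\pi_l=\frac{Y_l}{d+\rho_l},\qquad\nu_l=\|P_l\|. \]
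We have $\|Y_l\|\ge|s_l|\ge\rho_l$, and also $\|Y_l\|\ge d-2\rho_l$. Adding three times the first inequality to the second gives
\begin{equation}\label{eq:nu}
\nu_l\ge1/4.
\end{equation}
Note that $g_l=\pm P_l/\nu_l$, with the same sign throughout the block.

\subsection*{Step 4: length and curvature of the lifted curves}
In each block, define
\[ \lambda_l=\|\pi_{l+1}-\pi_l\|_1,\qquad u_l=\frac{\pi_{l+1}-\pi_l}{\lambda_l}\qquad(0\le l<L), \]
and $\kappa_l=\|u_l-u_{l-1}\|_1$ for $0<l<L$. We claim that, with the sums extended over all blocks,
\begin{equation}\label{eq:totals}
\sum\lambda_l\le40m,\qquad\sum\kappa_l\le24m.
\end{equation}

Let $a=(a_0,\dots,a_{m-1})^\T$ be arbitrary, and choose a functional $p$ with $p(e_j)=a_j$ for $j\ge1$. The essential point is that $p$ does not depend on the block. In any block,
\[ (d+\rho_l)\,\big(1,\ \pi_{l0},\ a^\T\pi_l\big)=\big(d+\sigma(s_l-s_0),\ d,\ a_0d+\sigma(p(Y_l)-p(Y_0))\big). \]
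The right side is the image of $(1,s_l,p(Y_l))=(\Omega_l,T_l,p_l)/\Omega_l$ under an invertible linear map that does not depend on $l$. So the determinant of three consecutive vectors $(1,\pi_{l0},a^\T\pi_l)$ has the sign of the corresponding $D_t$, up to a sign that is constant on the block. Since $\pi_{l0}$ is strictly monotone, the same is true of the differences of consecutive slopes
\[ \frac{a^\T(\pi_{l+1}-\pi_l)}{\pi_{l+1,0}-\pi_{l0}}. \]

Suppose that the $D_t$ formed within the block have $k$ sign changes. Two applications of \eqref{eq:rolle} show that $(a^\T u_l)_l$ has at most $k+1$ sign changes, and that $(a^\T\pi_l)_l$ has at most $k+2$. By \eqref{eq:D}, the numbers $k$ of all the blocks add up to at most $m$. As there are at most $2m$ blocks, the two total numbers of sign changes are at most $3m$ and $5m$, for every $a$. Both $u_l$ and $\pi_l$ are $\ell_1$-unit vectors, so Lemma \ref{lem:cauchy} gives \eqref{eq:totals}.

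Within a block, \eqref{eq:nu} gives $\|g_{l+1}-g_l\|\le2\|P_{l+1}-P_l\|/\nu_l\le16\lambda_l$. There are fewer than $2m$ steps between blocks, each of length at most $2$. The total length is thus at most $644m$, which proves \eqref{eq:length}.

\subsection*{Step 5: flat intervals}
In a block, regard $P$ and $\nu$ as piecewise linear functions of the arc length $\ell$, with the values $P_l$ and $\nu_l$ at $\ell_l=\sum_{k<l}\lambda_k$. The slopes of $P$ are $\Lambda u_l$, and their jump at $\ell_l$ has norm at most $2\kappa_l$.

The slopes $n_l=(\nu_{l+1}-\nu_l)/\lambda_l$ of $\nu$ lie in $[-2,2]$. Let $\varphi$ be a functional of norm one with $\varphi(P_l)=\nu_l$. Then $n_l\ge\varphi(\Lambda u_l)$ and $n_{l-1}\le\varphi(\Lambda u_{l-1})$, so $n_l-n_{l-1}\ge-2\kappa_l$. It follows that $\sum_l|n_l-n_{l-1}|\le4+4\sum_l\kappa_l$ on each block. Put $\mu_l=2\kappa_l+|n_l-n_{l-1}|$ for $0<l<L$, and $\mu_0=\mu_L=0$. By \eqref{eq:totals}, the sum over all blocks satisfies
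\begin{equation}\label{eq:mu}
\sum\mu_l\le6\cdot24m+8m=152m.
\end{equation}

Take $a<t<b$ in one block. Let $\bar P$ and $\bar\nu$ be the values at $\ell_t$ of the linear interpolants of $P$ and $\nu$ between $\ell_a$ and $\ell_b$. A slope jump of norm $J$ contributes at most $(\ell_b-\ell_a)J/4$ to the interpolation error, so
\[ \|P_t-\bar P\|+|\nu_t-\bar\nu|\le\frac{\ell_b-\ell_a}4\sum_{a<l<b}\mu_l. \]
The vector $Q=\bar P/\bar\nu$ is a convex combination of $P_a/\nu_a$ and $P_b/\nu_b$, so $\|Q\|\le1$. By \eqref{eq:nu},
\begin{equation}\label{eq:chord}
\operatorname{dist}\big(g_t,[g_a,g_b]\big)\le\Big\|\frac{P_t}{\nu_t}-Q\Big\|=\frac{\|P_t-\bar P+(\bar\nu-\nu_t)Q\|}{\nu_t}\le(\ell_b-\ell_a)\sum_{a<l<b}\mu_l.
\end{equation}

Finally, divide each block into the intervals on which both of the nondecreasing sequences
\[ \Big\lfloor\frac{2\ell_l}{\sqrt\eps}\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac1{2\sqrt\eps}\sum_{k\le l}\mu_k\Big\rfloor \]
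are constant. These intervals are $\eps$-flat by \eqref{eq:chord}. By \eqref{eq:totals} and \eqref{eq:mu}, their number is at most
\[ 2m+\frac{80m}{\sqrt\eps}+\frac{76m}{\sqrt\eps}\le\frac{160m}{\sqrt\eps}. \]
This completes the proof. \qed

\end{document}
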